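# CURVATURE AND THE CONVERGENCE RATE OF THE ALTERNATING DIRECTION METHOD FOR MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method (ADM) is a standard solver for nuclear norm matrix completion, but it slows down when the sampling ratio $p$ is small. The subspace angle that governs it on polyhedral problems predicts order $1/p$ iterations per digit, whatever the penalty parameter $\beta$.

We show that the curvature of the nuclear norm overturns this prediction. Consider noiseless random sampling of an incoherent $n\times n$ matrix of rank $r$, with $p\le 3/4$ and $np$ at least of order $r\log^2n$. Let $\gamma=1/(\beta\sigma_r)$, where $\sigma_r$ is the smallest nonzero singular value. With high probability, at every fixed point whose dual certificate has a fixed margin, the convergence factor differs from one by $p/(1+\gamma)+\min\{\gamma,r/(n\gamma)\}$. This holds up to a factor $\log n$ and factors depending on the incoherence and the condition number.

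We also prove a global result. If the rank, incoherence and condition number are $n^{o(1)}$, there is $\omega=n^{o(1)}$ such that, for $np\ge\omega$ and $\gamma\ge\min\{\omega\sqrt p,1/\log n\}$, the ADM converges at least this fast from its standard start, and all iterates have rank at most $r$. With $n^{1+o(1)}$ samples, a suitable constant penalty then needs $n^{1/2+o(1)}$ iterations. No constant penalty improves this exponent, while the customary one needs $n^{1-o(1)}$ iterations.

*Key words and phrases.* Matrix completion, nuclear norm, alternating direction method, penalty parameter, linear convergence, low-rank.

## 1. Introduction

Let $M\in\mathcal R^{n\times n}$ have rank $r$, and suppose that each entry is observed independently with probability $p$. Let $\mathcal P$ keep the observed entries of a matrix and set the others to zero, and put $\mathcal P^\perp=\mathcal I-\mathcal P$. For incoherent $M$ and sufficiently large $p$, one recovers $M$ from the model [7, 9]

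$$\min_X\{\|X\|_*:\ \mathcal PX=\mathcal PM\}.\tag{1.1}$$

With a penalty parameter $\beta>0$ and $t=1/\beta$, the alternating direction method (ADM) for (1.1) is [8, 22]

$$\begin{aligned}X^{k+1}&=\mathcal D_t(Y^k+t\Lambda^k),\\ Y^{k+1}&=\mathcal P^\perp(X^{k+1}-t\Lambda^k)+\mathcal PM,\\ \Lambda^{k+1}&=\Lambda^k-\beta(X^{k+1}-Y^{k+1}),\end{aligned}\tag{1.2}$$

where $\mathcal D_t$ replaces each singular value $\sigma$ by $(\sigma-t)_+$. We call $Y^0=\mathcal PM$, $\Lambda^0=0$ the *standard start*.

Yang and Yuan [22] tested (1.2) and its linearized version with the empirical value $\beta=2.5/n$. Their iteration counts hardly depend on $n$, and a partial singular value decomposition (SVD) suffices at each step. However, the counts grow as $p$ decreases, and they report that the ADM loses to an accelerated proximal gradient method when $n$ is large and $p$ is small. Their analysis gives neither a rate nor a rule for $\beta$. This leaves open whether the weakness belongs to the method or to the penalty.

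Later work points to the method. For two subspaces and for basis pursuit, the local convergence factor is the cosine of a Friedrichs angle, independently of $\beta$ [1, 11]. For (1.1), the corresponding cosine is about $\sqrt{1-p}$. Local linear convergence is also known for nonpolyhedral problems [13, 15, 17], but in terms of matrices or error bound constants that are not evaluated as functions of $n$, $r$, $p$ and $\beta$.

In this paper, we determine that dependence. Let $M=U\Sigma V^\top$ be a compact SVD with singular values $\sigma_1\ge\dots\ge\sigma_r$, and set

$$\kappa=\sigma_1/\sigma_r,\qquad \gamma=t/\sigma_r,\qquad \nu=r/n,\qquad d=np.$$

Write $F_i$ for the $i$th row of a matrix $F$, viewed as a column vector. We assume throughout that $n\ge2$ and that, for some $\mu\ge1$,

$$\max_i\{\|U_i\|^2,\|V_i\|^2\}\le\mu\nu,\qquad \sum_j\|V_j\|^2V_jV_j^\top\succeq\frac\nu\mu I,\tag{1.3}$$

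$$C_0\mu^3\nu\log^2n\le p\le 3/4,\tag{1.4}$$

where $C_0$ is a large absolute constant. The first part of (1.3) is standard incoherence. The second holds if all $\|V_j\|^2\ge\nu/\mu$. It is also automatic if $\mu\ge r$, because $\sum_j\langle V_j,x\rangle^4\ge1/n$ for unit $x$.

Our first result (Theorem 3.5) concerns fixed points whose dual certificate has margin at least $1/4$. For bounded $\mu$ and $\kappa$, one minus the convergence factor is of order

$$\frac p{1+\gamma}+\min\Big\{\gamma,\frac\nu\gamma\Big\}.\tag{1.5}$$

The upper and lower bounds differ by at most a factor of order $\log n$, which is absent for $\gamma\ge\sqrt{\nu\log n}$. The second term of (1.5) does not depend on $p$. It arises because the nuclear norm is flat along only $r(r+1)/2$ tangent directions at $M$. Curvature damps errors in the other directions at rate $\gamma$, and random sampling transfers error to them from the flat directions.

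Our second result (Theorem 4.4) is global. Under a stronger sampling condition and a lower bound on $\gamma$, the unmodified ADM converges from the standard start with an error bound that halves every $O(\min\{(1+\gamma)/p,\ \mu\gamma/\nu\})$ iterations. All its iterates have rank at most $r$. In the sparsest regime covered, changing $\beta$ alone reduces the iteration count from $n^{1-o(1)}$ to $n^{1/2+o(1)}$ (Corollary 6.1).

We use the following notation. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The orthogonal projection onto a subspace $S$ is $\mathcal P_S$. For a sequence, $\nabla x^k=x^k-x^{k-1}$. The letters $C,c$ denote positive absolute constants that may change from line to line. They do not depend on $C_0$, or on the constant $C_1$ of Section 4, which are chosen last.

The paper proceeds as follows. Section 2 collects estimates for the iteration and the sampling operator. Sections 3 and 4 treat local and global convergence. Section 5 relates the arguments to earlier work, Section 6 discusses the choice of $\beta$, and Section 7 concludes.

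## 2. ADM for (1.1)

In this section, we write (1.2) as a fixed-point iteration and prove three preliminary lemmas.

### 2.1. A fixed-point form

After at most one step, $\mathcal PY^k=\mathcal PM$ and $\mathcal P\Lambda^k=\Lambda^k$. With $Z^{k+1}=Y^k+t\Lambda^k$, the scheme then takes its Douglas–Rachford form [14]

$$X^k=\mathcal D_t(Z^k),\quad G^k=Z^k-X^k,\quad Z^{k+1}=\mathcal T(Z^k):=\mathcal P^\perp X^k+\mathcal P(M+G^k).\tag{2.1}$$

The standard start corresponds to $Z^0=0$. For two points $Z,Z'$, put $E=X-X'$ and $H=G-G'$. Then $\mathcal TZ-\mathcal TZ'=\mathcal P^\perp E+\mathcal PH$, so

$$\|Z-Z'\|_F^2-\|\mathcal TZ-\mathcal TZ'\|_F^2=2\langle E,H\rangle+\|\mathcal PE\|_F^2+\|\mathcal P^\perp H\|_F^2.\tag{2.2}$$

Since $G\in t\,\partial\|X\|_*$, we have $\langle E,H\rangle\ge0$. Hence $\mathcal T$ and $\mathcal D_t$ are nonexpansive.

Let $T=\{FV^\top+UF'^\top\}$ be the tangent space at $M$. Split it orthogonally as $T_0\oplus T_1$, where $T_0=\{USV^\top:S\in\mathcal R^{r\times r}\}$. Define the affine space

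$$\mathcal F=\{M+tW:\ \mathcal PW=W,\ \mathcal P_TW=UV^\top\}.$$

For $Z^*=M+tW\in\mathcal F$, put $w(Z^*)=\|\mathcal P_{T^\perp}W\|$. If $w(Z^*)\le1$, then $\mathcal D_t(Z^*)=M$ and $Z^*$ is a fixed point. We call it *regular* if $w(Z^*)\le3/4$. Let $\pi(Z)$ be the point of $\mathcal F$ nearest to $Z$, and let $\rho(Z)=\|Z-\pi(Z)\|_F$.

Factor $X^k=L^k(R^k)^\top$ by assigning the square roots of the singular values to each side. Then

$$\|L^k\|^2=\|R^k\|^2=\|X^k\|,\qquad G^kR^k=tL^k,\qquad (G^k)^\top L^k=tR^k.$$

With $\Pi_U=I-UU^\top$ and $\Pi_V=I-VV^\top$, put $A^k=\Pi_UL^k$ and $B^k=\Pi_VR^k$. Since $\mathcal P_{T_0^\perp}X=AR^\top+UU^\top LB^\top$,

$$\mathcal P_{T^\perp}X^k=A^k(B^k)^\top,\qquad \|\mathcal P_{T_0^\perp}X^k\|_F^2\le\|X^k\|\big(\|A^k\|_F^2+\|B^k\|_F^2\big).\tag{2.3}$$

**Lemma 2.1.** *Let $Z^*=M+tW\in\mathcal F$ with $w(Z^*)\le7/8$. Put $\rho=\|Z^0-Z^*\|_F$, $E^k=X^k-M$ and $H^k=G^k-tW$. Then $\|Z^k-Z^*\|_F$ is nonincreasing, and*

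$$\begin{gathered}\sum_k\big(\|\mathcal PE^k\|_F^2+\|\mathcal P^\perp H^k\|_F^2\big)\le\rho^2,\\ \sum_k\big(\|A^k\|_F^2+\|B^k\|_F^2\big)\le\frac{8\rho^2}t,\qquad \sum_k\|\mathcal P_TH^k\|_F^2\le2\gamma\rho^2.\end{gathered}\tag{2.4}$$

*Proof.* We have $\langle E,H\rangle=D+D'$, where $D=t(\|X\|_*-\langle W,X\rangle)$ and $D'=t\|M\|_*-\langle G,M\rangle$. From $2\|X\|_*=\|L\|_F^2+\|R\|_F^2$,

$$\begin{aligned}D/t&=\tfrac12\|U^\top L-V^\top R\|_F^2+\tfrac12\big(\|A\|_F^2+\|B\|_F^2\big)-\langle\mathcal P_{T^\perp}W,AB^\top\rangle\\&\ge\tfrac1{16}\big(\|A\|_F^2+\|B\|_F^2\big).\end{aligned}$$

Since $\|G\|\le t$, we have $D'\ge\sigma_r(tr-\operatorname{tr}U^\top GV)$. Therefore

$$\|HV\|_F^2=\|GV-tU\|_F^2\le2t(tr-\operatorname{tr}U^\top GV)\le2\gamma D'.$$

The same holds for $H^\top U$, so $\|\mathcal P_TH\|_F^2\le4\gamma D'$. Summing (2.2) gives the result. □

### 2.2. The sampling operator

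Let $\delta_{ij}$ indicate whether entry $(i,j)$ is observed. Define

$$\Xi_{ij}=\frac{\delta_{ij}-p}d,\qquad \Gamma_i=\sum_j(\delta_{ij}-p)V_jV_j^\top,\qquad \Gamma'_j=\sum_i(\delta_{ij}-p)U_iU_i^\top,$$

and $\Delta=\mathcal P/p-\mathcal I$. On $T$, define $\mathcal B=\mathcal P_T\mathcal P\mathcal P_T$ and $\mathcal C=\mathcal B-p\mathcal I$. Put $\ell=2\sqrt{p\mu\nu}$, and note that $\ell\le p$.

**Lemma 2.2.** *With probability at least $1-n^{-3}$, the following hold.*

(a) *$\|\Xi\|\le C\sqrt{\log n/d}$, and all absolute row and column sums of $\Xi$ are at most $3$.*

(b) *$\|\Gamma_i\|,\|\Gamma_j'\|,\|\mathcal C\|\le C\ell\sqrt{\log n}\le p/4$ for all $i,j$, and $\|\mathcal P_{T_0}\mathcal C\mathcal P_{T_0}\|\le C\mu\nu\sqrt{p\log n}$.*

(c) *For all $E\in T_0$, $\ \|\mathcal CE\|_F\le\ell\|E\|_F$ and $\|\mathcal P_{T_1}\mathcal CE\|_F\ge\frac14\sqrt{p\nu/\mu}\,\|E\|_F$.*

*Proof.* We use two inequalities from [20] for sums of independent $m\times m$ matrices of norm at most $R$.

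- If the summands are centered and both matrix variances have norm at most $v$, the sum has norm above $x$ with probability at most $2m\exp(-x^2/(2v+2Rx/3))$.
- If they are positive semidefinite and the mean of the sum lies between $aI$ and $bI$, then $\Pr(\lambda_{\min}\le a/2)\le me^{-a/(8R)}$ and $\Pr(\lambda_{\max}\ge2b)\le me^{-b/(3R)}$.

The first inequality gives (a). It also shows that, for vectors in dimension at most $n^2$ with $\sum_\alpha x_\alpha x_\alpha^\top\preceq I$ and $\|x_\alpha\|^2\le b\le p/\log n$,

$$\Big\|\sum_\alpha(\delta_\alpha-p)x_\alpha x_\alpha^\top\Big\|\le C\sqrt{pb\log n}$$

except with probability $n^{-20}$. Taking $x_\alpha$ to be $V_j$, $U_i$, $\mathcal P_T(e_ie_j^\top)$ and $\mathcal P_{T_0}(e_ie_j^\top)$, with $b=\mu\nu,\ \mu\nu,\ 2\mu\nu,\ \mu^2\nu^2$,  gives (b).

For (c), let $E=USV^\top$ and $N=\mathcal PE-pE$. Then $\|NV\|_F^2=\sum_i\|\Gamma_iS^\top U_i\|^2$ is the quadratic form of $\sum_iU_iU_i^\top\otimes\Gamma_i^2$, whose summands are independent. By (1.3),

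$$\frac{p\nu}{4\mu}I\preceq\mathbb E\Gamma_i^2=p(1-p)\sum_j\|V_j\|^2V_jV_j^\top\preceq p\mu\nu I.$$

Replace $\Gamma_i$ by zero when it violates (b). As $\|\Gamma_i\|\le1$, this changes $\mathbb E\Gamma_i^2$ by at most $n^{-20}$. The summands now have norm at most $Cp\mu^2\nu^2\log n$. The second inequality and (1.4) give, uniformly in $E$ and outside an event of probability $n^{-10}$,

$$\frac{p\nu}{10\mu}\|E\|_F^2\le\|NV\|_F^2\le2p\mu\nu\|E\|_F^2.$$

The upper bound holds likewise for $N^\top U$, which proves the first part of (c). The second follows from $\|\mathcal P_{T_1}N\|_F^2\ge\|NV\|_F^2-\|\mathcal P_{T_0}N\|_F^2$, together with (b) and (1.4). □

From now on we work on this event, which does not depend on $\beta$. For $v\in T$, the matrix $\mathcal P\mathcal B^{-1}v$ is supported on the observed entries and satisfies

$$\mathcal P_T\mathcal P\mathcal B^{-1}v=v,\qquad\|\mathcal P\mathcal B^{-1}v\|_F^2\le2\|v\|_F^2/p.\tag{2.5}$$

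In particular, $\mathcal F$ is nonempty.

Regular fixed points also exist with probability $1-O(n^{-c})$. Indeed, for $p\ge C\mu\nu\log^2n$, the proof of [9, Theorem 1] gives with that probability a matrix $W=\mathcal PW$ such that $\|\mathcal P_TW-UV^\top\|_F\le1/(4n)$ and $\|\mathcal P_{T^\perp}W\|\le1/2$. It can be corrected by (2.5). None of our proofs uses this fact.

For a matrix $F$ with $n$ rows and $2\le s<\infty$, define

$$|F|_s=n^{1/2-1/s}\Big(\sum_i\|F_i\|^s\Big)^{1/s},\qquad|F|_\infty=\sqrt n\max_i\|F_i\|.$$

Then $\|F\|_F=|F|_2\le|F|_s\le|F|_\infty\le n^{1/s}|F|_s$. For a finite sequence, $[F]_s$ denotes the same norm of the concatenation $(F^1,F^2,\dots)$. We also use the scaled max-norm

$$\mathfrak m(Q)=\inf\{|F|_\infty|F'|_\infty:\ Q=FF'^\top\}\ge\|Q\|.$$

**Lemma 2.3.** *Let $2\le s<\infty$ and $\varepsilon_s=C(\log n/d)^{1/s}$. For finite sequences $F^k,F'^k,F''^k$, put $D^k=\Delta\big(F^k(F'^k)^\top\big)F''^k$.*

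(a) *$[D]_s\le\varepsilon_s[F']_s\max_k|F^k|_\infty\max_k|F''^k|_\infty$. The roles of $F'$ and $F''$ on the right may be exchanged.*

(b) *The vector $(\sum_k\|D_i^k\|)_{i\le n}$ has $|\cdot|_s$ norm at most $\varepsilon_s[F]_\infty[F']_s\max_k|F''^k|_\infty$.*

(c) *Row $i$ of $\Delta(FV^\top)V$ has norm at most $C\sqrt{\mu r\log n/d}\,\|F_i\|$.*

(d) *$\|\Delta Q\|\le\varepsilon_2\,\mathfrak m(Q)$.*

*The same statements hold for the transposed sampling pattern, with $U$ in place of $V$.*

*Proof.* On vectors with entries in a Hilbert space, $\Xi$ has $\ell_2$ norm $\|\Xi\|$ and $\ell_\infty$ norm at most $3$. By Riesz–Thorin interpolation [2, Chapter 5], its $\ell_s$ norm is at most $3^{1-2/s}\|\Xi\|^{2/s}\le\varepsilon_s$. Now

$$D_i^k=n\Psi_i^kF_i^k,\qquad\Psi_i^k=\sum_j\Xi_{ij}F_j''^k(F_j'^k)^\top.$$

Hence $\psi_i=(\sum_k\|\Psi_i^k\|_F^2)^{1/2}$ satisfies $|\psi|_s\le\varepsilon_sn^{-1/2}[F']_s\max_k|F''^k|_\infty$, and the same bound with $F'$ and $F''$ exchanged. This gives (a), and the Cauchy–Schwarz inequality in $k$ gives (b). The row in (c) is $\Gamma_iF_i/p$. Part (d) is (a) with one term, $s=2$, and $F''$ a unit vector. □

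## 3. Local convergence of ADM

In this section, we bound the convergence factor from both sides. Lemma 3.2 does not require closeness to a fixed point, and it will be used again in Section 4.

### 3.1. Convergence analysis

We first show that the error in $T_0$ cannot persist without producing error in $T_1$.

**Lemma 3.1.** *Suppose that finitely supported sequences in $T$, indexed by the integers, satisfy*

$$(\mathcal I-\mathcal B)\nabla e^k-v^k=f^k,\qquad\nabla v^k+\mathcal Be^k=\sqrt p\,h^k.$$

*Then*

$$\sum_k\Big(\|e^k\|_F^2+\frac{\|v^k\|_F^2}p\Big)\le C\sum_k\Big(\mu^2\log n\,\|\mathcal P_{T_1}e^k\|_F^2+\frac\mu\nu\big(\|f^k\|_F^2+\|h^k\|_F^2\big)\Big).$$

*Proof.* By Parseval's identity, it suffices to consider one frequency. Then $\nabla$ becomes a complex number $\lambda$ with $|1-\lambda|=1$. Eliminating $v$ gives

$$\psi e+(1-\lambda^2)\mathcal Ce=\lambda f+\sqrt p\,h,\qquad\psi=p+(1-p)\lambda^2.\tag{3.1}$$

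Here $1\le|1-\lambda^2|\le3$ and $|\lambda|^2\le4(|\psi|+p)$. With $\phi=\|f\|_F+\|h\|_F$, the right side of (3.1) has norm at most $2\phi\sqrt{|\psi|+p}$. Write $e=e_0+e_1$ with $e_j\in T_j$.

If $|\psi|\ge6\ell$, project (3.1) onto $T_0$. Since $\|\mathcal P_{T_0}\mathcal C\|\le\ell$,

$$|\psi|\|e_0\|_F\le3\ell(\|e_0\|_F+\|e_1\|_F)+2\phi\sqrt{|\psi|+p},$$

and thus $\|e_0\|_F\le\|e_1\|_F+C\phi/\sqrt\nu$.

If $|\psi|<6\ell$, project onto $T_1$ instead. Lemma 2.2 gives

$$\tfrac14\sqrt{p\nu/\mu}\,\|e_0\|_F\le C\ell\sqrt{\log n}\,\|e_1\|_F+C\sqrt p\,\phi.$$

In both cases, $\|e\|_F\le C\mu\sqrt{\log n}\,\|e_1\|_F+C\sqrt{\mu/\nu}\,\phi$.

Finally, $\|v\|_F\le2\sqrt p\,\|e\|_F+\phi$. This follows from the first equation if $|\lambda|\le\sqrt p$, and from the second otherwise. Since $p\ge\nu$, the lemma follows. □

Fix $\eta=c_0/(\mu^2\log n)$, where $c_0\le1/4$ is a small absolute constant. For $\bar\sigma\ge\sigma_r$ and a large absolute constant $C$, define

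$$K(\bar\sigma)=\Big\lceil C\min\Big\{\frac{1+\gamma}p,\ \frac{\mu\gamma}\nu+\frac{\mu^2\bar\sigma\log n}t\Big\}\Big\rceil.\tag{3.2}$$

**Lemma 3.2.** *Let $K=K(\bar\sigma)$ and $w(\pi(Z^0))\le7/8$. Suppose that, over the iterations $0,\dots,K$,*

$$\|X^k\|\le\bar\sigma,\qquad[A]_\infty^2\le\eta t/p,\qquad[B]_\infty^2\le\eta t/p.\tag{3.3}$$

*Then $\rho(Z^k)\le\rho(Z^0)/2$ for some $k\le K$.*

*Proof.* Use the notation of Lemma 2.1 with $Z^*=\pi(Z^0)$. Put $y^k=\mathcal PH^k$, $e^k=\mathcal P_TE^k$ and $E_\perp^k=A^k(B^k)^\top$. Since $Z^{k+1}-Z^*=\mathcal P^\perp E^k+y^k$, we have $\|E^k\|_F,\|y^k\|_F\le\rho$ and

$$\nabla y^k=-\mathcal PE^k,\qquad\mathcal P^\perp\nabla E^k=y^k-H^k\qquad(k\ge1).\tag{3.4}$$

By (2.5), the point $Z^*+y^k-\mathcal P\mathcal B^{-1}\mathcal P_Ty^k$ lies in $\mathcal F$. Hence

$$\rho(Z^{k+1})^2\le\|e^k\|_F^2+\|E_\perp^k\|_F^2+\frac2p\|\mathcal P_Ty^k\|_F^2.\tag{3.5}$$

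Put $j^k=\mathcal P_T\mathcal PE_\perp^k=p\,\mathcal P_T\Delta E_\perp^k$. For $I\subseteq\{0,\dots,K\}$, apply Lemma 2.3(a) with $s=2$ to the factors concatenated over $I$, and to the transpose. By (3.3),

$$\Big\|\sum_{k\in I}j^k\Big\|_F^2\le Cc_0\frac{\nu t}\mu\sum_{k\in I}\big(\|A^k\|_F^2+\|B^k\|_F^2\big).$$

With $J^k=j^0+\dots+j^k$, it follows from (2.4) that

$$\max_{k\le K}\|J^k\|_F^2+\sum_{k\le K}\|j^k\|_F^2\le Cc_0\frac\nu\mu\rho^2.\tag{3.6}$$

Suppose that the first term attains the minimum in (3.2). We have

$$\begin{gathered}\mathcal Be^k=\mathcal P_T\mathcal PE^k-j^k,\qquad\|\mathcal P_T\mathcal P\|^2\le5p/4,\\ \mathcal P_Ty^k=\mathcal P_TH^k-\mathcal P_T\mathcal P^\perp H^k,\qquad\|E_\perp^k\|_F^2\le(\eta t/p)\|B^k\|_F^2.\end{gathered}$$

Together with (2.4), (3.5) and (3.6), these give $\sum_{k=1}^K\rho(Z^k)^2\le C(1+\gamma)\rho^2/p$, which proves the claim.

Suppose that the second term attains the minimum. Put $v^k=\mathcal P_Ty^k+J^k$, so that $\|v^k\|_F\le C\sqrt p\,\rho$. Projecting (3.4) onto $T$ yields

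$$(\mathcal I-\mathcal B)\nabla e^k-v^k=-\mathcal P_TH^k-J^k+\nabla j^k,\qquad\nabla v^k+\mathcal Be^k=0.$$

Let $\chi_k=(\min\{k,K-1-k\})_+/K$, and apply Lemma 3.1 to $(\chi_ke^k,\chi_kv^k)$. The cutoff adds terms of norm at most $C\rho/K$ to $f^k$ and $h^k$, at no more than $K$ indices. Using (2.3), (2.4), (3.5) and (3.6), we obtain

$$\sum_k\chi_k^2\rho(Z^{k+1})^2\le C\Big(\frac{\mu^2\bar\sigma\log n}t+\frac{\mu\gamma}\nu+\frac\mu{\nu K}+c_0K\Big)\rho^2.$$

The second term in (3.2) is at least $2\sqrt{\mu/\nu}$, and $\sum_k\chi_k^2\ge cK$. So the weighted average of $\rho(Z^{k+1})^2$ is at most $\rho^2/4$, provided that $c_0$ is small and the constant in (3.2) is large. □

**Lemma 3.3.** *Let $Z^*$ be regular and $\|Z^0-Z^*\|_F\le t\sqrt{\eta/(8d)}$. Suppose that $\|X^k\|\le\bar\sigma$ for all $k$. Then $\operatorname{rank}X^k\le r$ and*

$$\|X^k-M\|_F\le\rho(Z^k)\le2^{-\lfloor k/K(\bar\sigma)\rfloor}\rho(Z^0).$$

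*Proof.* Both $Z^k$ and $\pi(Z^k)$ stay within $t/8$ of $Z^*$. Therefore $\sigma_{r+1}(Z^k)<t$ and $w(\pi(Z^k))\le7/8$. This gives the rank bound and the first inequality, and shows that $\rho(Z^k)$ is nonincreasing. By (2.4), $[A]_\infty^2$ and $[B]_\infty^2$ are at most $8n\|Z^0-Z^*\|_F^2/t\le\eta t/p$ over any range of iterations. Now apply Lemma 3.2 repeatedly. □

### 3.2. Sharpness of the rate

Let $Z^*=M+tW$ be regular. Its singular values are $z_i=\sigma_i+t$ for $i\le r$, and $z_j=tw_j$ with $0\le w_j\le3/4$ for $j>r$. None equals $t$, so $\mathcal D_t$ is differentiable at $Z^*$.

Let $f(z)=(z-t)_+$. In the singular bases, the derivative multiplies the symmetric and antisymmetric parts of the pair of entries $(i,j),(j,i)$ by

$$\frac{f(z_i)-f(z_j)}{z_i-z_j}\qquad\text{and}\qquad\frac{f(z_i)+f(z_j)}{z_i+z_j},$$

respectively, with limits taken when a denominator vanishes. This is the Daleckii–Krein formula [3, Section V.3] applied to the symmetric dilation.

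Thus the derivative is $\mathcal D'=(\mathcal I+\mathcal K)^{-1}\mathcal P_T$, where $\mathcal K$ is positive semidefinite on $T$ and has kernel $\{USV^\top:S=S^\top\}$. Its other eigenvalues are $2t/(\sigma_i+\sigma_j)$ and $t(1\pm w_j)/\sigma_i$. They are all at least $\gamma/(4\kappa)$, and $\gamma\le\|\mathcal K\|\le2\gamma$.

The Jacobian of $\mathcal T$ is $\mathcal J=\mathcal P^\perp\mathcal D'+\mathcal P(\mathcal I-\mathcal D')$. It is the identity on the subspace $\mathcal V=\operatorname{range}\mathcal P\cap T^\perp$ parallel to $\mathcal F$. Define

$$\operatorname{gap}(Z^*)=1-\max\{|z|:\ z\ne1\text{ is an eigenvalue of }\mathcal J\}.$$

**Lemma 3.4.** *For regular $Z^*$,*

$$\operatorname{gap}(Z^*)\le C\Big(\frac p{1+\gamma}+\min\Big\{\gamma,\frac{\kappa^2\mu\nu}\gamma\Big\}\Big).$$

*Proof.* On the complexification of $T$, consider

$$\mathcal Q(z)=(z-1)^2\mathcal I+z(z-1)\mathcal K+(2z-1)\mathcal B.$$

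This is invertible at $z=0$ and $z=1$. If $\mathcal Q(z)x=0$ with $x\ne0$, then $\zeta=\mathcal P^\perp x/z-\mathcal Px/(z-1)$ satisfies $\mathcal D'\zeta=x$ and $\mathcal J\zeta=z\zeta$. So it suffices to locate a root of $\det\mathcal Q$.

*Case 1: $\gamma\ge10$.* Put $\delta=5p/\gamma$, and let $x$ be a unit leading eigenvector of $\mathcal K$. Then

$$\langle x,\mathcal Q(1-\delta)x\rangle\le\delta\gamma/4-\delta\gamma/2+5p/4=0.$$

As $\mathcal Q(1)\succ0$, there is a root in $[1-\delta,1)$.

*Case 2: $\gamma<10$ and $\gamma\le C_3\kappa\sqrt{\mu\nu}$*, where the absolute constant $C_3$ is fixed below. The product of the $2\dim T$ roots is $\det(\mathcal I-\mathcal B)/\det(\mathcal I+\mathcal K)$. Some root therefore has $|z|^2\ge(1-5p/4)/(1+2\gamma)$. Hence $1-|z|\le5p/4+2\gamma$, which suffices in this range.

*Case 3: $C_3\kappa\sqrt{\mu\nu}<\gamma<10$.* Put

$$z_0=1-p+i\sqrt{p(1-p)},\qquad\delta=C_2\big(\kappa\mu\nu/\gamma+\mu\nu\sqrt{\log n}\big)\le2C_2\sqrt{\mu\nu}.$$

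Choose $C_2$ large, and then $C_3$ and $C_0$ so large that $\delta\le\gamma/(320\kappa)$ and $\delta\le\sqrt p/4$. For $0\le\tau\le1$, let

$$\mathcal Q_\tau(z)=a(z)\mathcal I+b(z)\mathcal K+\tau\mathcal C,\qquad a(z)=\frac{(z-z_0)(z-\bar z_0)}{2z-1},\quad b(z)=\frac{z(z-1)}{2z-1}.$$

Then $\mathcal Q_1(z)=\mathcal Q(z)/(2z-1)$. Since $|2z_0-1|=1$, these functions are analytic on the disk $|z-z_0|\le\delta$. On its boundary,

$$\tfrac12\delta\sqrt p\le|a(z)|\le5\delta\sqrt p,\qquad\operatorname{Im}b(z)\ge\tfrac12\operatorname{Im}z\ge\tfrac18\sqrt p.$$

Suppose that $\mathcal Q_\tau(z)(x_0+x_1)=0$ at a boundary point, with $x_0\in\ker\mathcal K$ and $x_1\perp\ker\mathcal K$. Projecting onto $\ker\mathcal K$ and using Lemma 2.2(b),(c) gives

$$\tfrac14\delta\sqrt p\,\|x_0\|_F\le\ell\|x_1\|_F.$$

Taking the imaginary part of the inner product with $x_1$, and noting that $\langle x_1,\mathcal Cx_1\rangle$ is real, gives

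$$\frac{\gamma\sqrt p}{64\kappa}\|x_1\|_F\le\ell\|x_0\|_F.$$

For large $C_2$, we have $p\delta\gamma/(256\kappa)>\ell^2$, so $x_0=x_1=0$.

By the argument principle, the number of roots of $\det\mathcal Q_\tau$ in the disk does not depend on $\tau$. It is positive at $\tau=0$, where $z_0$ is a root. So $\det\mathcal Q$ has a root with $1-|z|\le p+\delta\le C(p+\kappa\mu\nu/\gamma)$. □

We can now state the local result.

**Theorem 3.5.** *Assume (1.3) and (1.4). With probability at least $1-n^{-3}$, for every $\beta>0$ and every regular fixed point $Z^*$,*

$$c\Big(\frac p{1+\gamma}+\min\Big\{\frac\gamma{\mu^2\kappa\log n},\frac\nu{\mu\gamma}\Big\}\Big)\le\operatorname{gap}(Z^*)\le C\Big(\frac p{1+\gamma}+\min\Big\{\gamma,\frac{\kappa^2\mu\nu}\gamma\Big\}\Big).$$

*Every start sufficiently close to $Z^*$ satisfies*

$$\|X^k-M\|_F\le\rho(Z^k)\le2^{-\lfloor k/K(2\sigma_1)\rfloor}\rho(Z^0)\quad\text{for all }k.$$

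*Conversely, for each $k$ there are starts arbitrarily close to $Z^*$ with $\rho(Z^k)\ge\frac12(1-\operatorname{gap}(Z^*))^k\rho(Z^0)>0$.*

*Proof.* If $\|Z^0-Z^*\|_F\le\sigma_1$, then $\|X^k\|\le2\sigma_1$ for all $k$, so Lemma 3.3 gives the convergence bound. Differentiating it at $Z^*$, with $K=K(2\sigma_1)$, yields

$$\operatorname{dist}(\mathcal J^K\zeta,\mathcal V)\le\tfrac12\operatorname{dist}(\zeta,\mathcal V).$$

This extends to complex $\zeta$. An eigenvector with eigenvalue $z\ne1$ lies outside the complexification of $\mathcal V$, so $|z|^K\le1/2$. Hence $\operatorname{gap}(Z^*)\ge1/(2K)$, which is the lower bound. The upper bound is Lemma 3.4. For the converse, perturb $Z^*$ along the real or the imaginary part of an eigenvector attaining the gap. □

## 4. Global convergence of ADM

The fixed points of the ADM are not unique, and Theorem 3.5 applies only to regular ones. In this section, we show that the iterates from the standard start project onto regular fixed points and satisfy (3.3) from the first step.

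Put

$$\Theta=\mu r\kappa\log n,\qquad\omega=\exp\big(C_1\sqrt{\log n\,\log\Theta}\big),$$

where $C_1$ is a large absolute constant. Throughout the section, $Z^0=0$ and

$$np\ge\omega,\qquad\gamma\ge\min\{\omega\sqrt p,\ 1/\log n\}.\tag{4.1}$$

By scaling, we take $\sigma_r=1$, so $t=\gamma$. We write $x\lesssim y$ for $x\le\Theta^Cy$. In particular, (4.1) gives $\sqrt p\lesssim t$.

Fix $s=\sqrt{\log n/\log\Theta}$ and $\varepsilon=d^{-1/s}$. Since $\omega\le n$, we have $s\ge C_1$. Also $n^{1/s}=\Theta^s$ and $\omega=\Theta^{C_1s}$, so

$$\varepsilon_s\lesssim\varepsilon\le\Theta^{-C_1},\qquad n^{1/s}\omega^{-1/2}\le\omega^{-1/4}\le\Theta^{-C_1}.\tag{4.2}$$

These small factors thus absorb any power of $\Theta$ hidden in $\lesssim$.

### 4.1. Preliminary bounds

The entries of $UU^\top$ and $VV^\top$ are at most $\mu r/n$ in absolute value. Hence $\Pi_U$ and $\Pi_V$ increase $|\cdot|_s$ by a factor of at most $1+\mu r$, whatever norm is placed on the individual rows. Lemma 2.3(a),(c) also gives

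$$\big[\Delta(FV^\top+UF'^\top)V\big]_s\lesssim\varepsilon\big([F]_s+[F']_s\big),\tag{4.3}$$

and the transposed bound.

**Lemma 4.1.** *Suppose that $Z^*=M+\mathcal P(\hat Q+Q_\perp)/p\in\mathcal F$, where $\hat Q\in T$, $Q_\perp\in T^\perp$ and $\mathfrak m(Q_\perp)\le t/4$. Then $w(Z^*)\le1/2$.*

*Proof.* Membership in $\mathcal F$ means that

$$\hat Q+\mathcal P_T\Delta\hat Q=tUV^\top-\mathcal P_T\Delta Q_\perp.$$

Give $T$ the norm $|QV|_s+|Q^\top U|_s$. By (4.3), the operator $\mathcal P_T\Delta$ has norm at most $1/2$ on this space. By Lemma 2.3(a), the right side has norm $\lesssim t$. So $\hat Q$ has norm $\lesssim t$, and $\mathfrak m(\hat Q)\lesssim n^{1/s}t$. Lemma 2.3(d) and (4.2) now give

$$t\,w(Z^*)\le\|Q_\perp\|+\|\Delta(\hat Q+Q_\perp)\|\le t/4+\Theta^Cn^{1/s}d^{-1/2}t\le t/2.\qquad\square$$

Set $X^{-1}=X^0=0$, and define

$$Q^k=p\sum_{j=1}^k(M-X^j),\qquad\tilde Q^k=Q^k+p\nabla X^k,\qquad N^k=\Delta\tilde Q^k.$$

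The iteration (2.1) gives $\mathcal PG^k=\mathcal PQ^k/p$ and $\mathcal P^\perp G^k=-\mathcal P^\perp\nabla X^k$. Therefore

$$G^k=\tilde Q^k+N^k-\nabla X^k=Q^k+N^k-(1-p)\nabla X^k.\tag{4.4}$$

For $k\ge1$, we also have $\tilde Q^k=2Q^{k-1}-Q^{k-2}$, where $Q^{-1}=-pM$.

Since $\mathcal V^\perp=\ker\mathcal P\oplus\mathcal PT$, the point $\pi(Z^{k+1})$ has the form in Lemma 4.1 with

$$Q_\perp=\mathcal P_{T^\perp}Q^k=-p\sum_{j=1}^kA^j(B^j)^\top.\tag{4.5}$$

Likewise, $\pi(0)=M+t\mathcal P\mathcal B^{-1}(UV^\top)$ has that form with $Q_\perp=0$. So it is regular, and by (2.5),

$$\rho(0)\le\|M\|_F+t\sqrt{2r/p}\lesssim t/\sqrt p.\tag{4.6}$$

Nonexpansiveness gives $\|\nabla X^k\|_F\le\|\nabla Z^k\|_F\le\|\mathcal PM\|_F\le\sqrt{5p/4}\,\|M\|_F$. Moreover,

$$t\|X^k\|_*-t\|M\|_*\le\langle G^k,X^k-M\rangle=\langle Z^k-Z^{k+1},Z^{k+1}-M\rangle\lesssim\sqrt p\cdot t/\sqrt p=t.$$

Combining these facts with Lemma 2.1, we have for the whole sequence

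$$\begin{gathered}\|X^k\|\lesssim1,\qquad\|\nabla X^k\|_F\lesssim\sqrt p,\\ \sum_k\big(\|A^k\|_F^2+\|B^k\|_F^2\big)\lesssim\frac tp,\qquad\sum_k\|U^\top G^kV-tI\|_F^2\lesssim\frac{t^3}p.\end{gathered}\tag{4.7}$$

### 4.2. Convergence analysis

The key step is a stability estimate for a single row. Its constant is independent of the number of iterations, and it needs no lower bound on the singular values of $X^k$. Put $q=1-p\ge1/4$.

**Lemma 4.2.** *Suppose that $\|Q^k\|\lesssim t$ for $k\le K$. Let row vectors satisfy $\alpha^0=0$, $\xi^k=\alpha^k(R^k)^\top$ and, for $1\le k\le K$,*

$$(\zeta^k-q\nabla\xi^k)R^k=t\alpha^k-m^k,\qquad\nabla\zeta^k=-p(\xi^k+f^kV^\top),\tag{4.8}$$

*where $f^k=f_1^k+f_2^k$. Define $\mathcal E_k=q\|\xi^k\|^2+\|\zeta^k\|^2/p$ and*

$$\begin{aligned}\mathsf x^2&=\max_{0\le k\le K}\mathcal E_k+t\sum_k\|\alpha^k\|^2,\\ \mathsf y^2&=\mathcal E_0+\frac1t\sum_k\|m^k\|^2+p\Big(\sum_k\|f_1^k\|\Big)^2+t\sum_k\|f_2^k\|^2.\end{aligned}$$

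*Then $\mathsf x\lesssim\mathsf y$.*

*Proof.* Put $u^k=\zeta^kV$ and $\mathsf u^2=\sum_{k=0}^K\|u^k\|^2$. Note that

$$\|u^k\|\le\|\zeta^k\|\le\sqrt p\,\mathsf x,\qquad\|\xi^k\|\le2\mathsf x,\qquad\|\xi^k\|\lesssim\|\alpha^k\|.$$

By (4.8),

$$\tfrac12\nabla\mathcal E_k\le q\langle\nabla\xi^k,\xi^k\rangle+\tfrac1p\langle\nabla\zeta^k,\zeta^k\rangle=-t\|\alpha^k\|^2+\langle m^k,\alpha^k\rangle-\langle f^k,u^k\rangle.$$

Summation gives

$$\mathsf x^2\le C\,\mathsf y\big(\mathsf y+\mathsf x+\mathsf u/\sqrt t\big).\tag{4.9}$$

To bound $\mathsf u$, introduce

$$\Phi^k=\big(p^{-1}u^kV^\top(Q^k)^\top+q\,\xi^k(X^k)^\top\big)U.$$

Use $\nabla Q^k=p(M-X^k)$, and multiply the first equation of (4.8) by $(L^k)^\top$. This gives $\nabla\Phi^k=u^k\Sigma+h^k$, where

$$h^k=\Big((\zeta^kB^k+m^k-t\alpha^k)(L^k)^\top+q\,\xi^{k-1}(\nabla X^k)^\top-(\xi^kV+f^k)V^\top(Q^{k-1})^\top\Big)U.$$

Since $\Sigma\succeq I$ and $\Phi^0=0$, summation by parts yields

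$$\sum_{k=1}^K\|u^k\|^2\le\langle\Phi^K,u^K\rangle-\sum_{k=1}^K\big(\langle\Phi^{k-1},\nabla u^k\rangle+\langle h^k,u^k\rangle\big).$$

By (4.7) and $\sqrt p\lesssim t$,

$$\begin{aligned}\|u^0\|^2+|\langle\Phi^K,u^K\rangle|&\lesssim t\mathsf x^2,\\ |\langle\Phi^{k-1},\nabla u^k\rangle|&\lesssim\big(t\|u^{k-1}\|+p\|\xi^{k-1}\|\big)\big(\|\alpha^k\|+\|f^k\|\big),\\ \|h^k\|&\lesssim\sqrt p\,\mathsf x\|B^k\|_F+\|m^k\|+t\big(\|\alpha^k\|+\|\alpha^{k-1}\|+\|f^k\|\big).\end{aligned}$$

For the terms containing $f_1$, use the uniform bounds on $u^k$ and $\xi^k$. For the others, use the Cauchy–Schwarz inequality and $\sum_k\|B^k\|_F^2\lesssim t/p$. The result is

$$\mathsf u^2\lesssim\sqrt t\,\mathsf u(\mathsf x+\mathsf y)+t(\mathsf x+\mathsf y)^2.$$

Thus $\mathsf u\lesssim\sqrt t(\mathsf x+\mathsf y)$, and (4.9) completes the proof. □

By (4.7), there is $\bar\sigma=\Theta^C$ bounding all $\|X^k\|$. Put $K_0=K(\bar\sigma)$ and $\bar K=K_0\lceil3\log n\rceil$. Since $t^2\ge\omega/(n\log^2n)$, the term containing $\bar\sigma$ in (3.2) is at most $\mu\gamma/\nu$. Hence

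$$K_0\le C\min\Big\{\frac{1+\gamma}p,\frac{\mu\gamma}\nu\Big\},\qquad\bar K\lesssim\min\Big\{\frac{1+t}p,\ nt\Big\}.\tag{4.10}$$

**Lemma 4.3.** *Over the iterations $0,\dots,\bar K$, condition (3.3) holds, $w(\pi(Z^k))\le1/2$, and $\operatorname{rank}X^k\le r$.*

*Proof.* Put $a^k=\Pi_UQ^kV$ and $b^k=\Pi_V(Q^k)^\top U$, so that

$$\mathcal P_{T_0^\perp}Q^k=a^kV^\top+U(b^k)^\top-p\sum_{j\le k}A^j(B^j)^\top.\tag{4.11}$$

We prove by induction on $K\le\bar K$ that, over the iterations $0,\dots,K$,

$$[A]_\infty^2,\ [B]_\infty^2\le\eta t/p,\qquad|a^k|_\infty,\ |b^k|_\infty\le t.\tag{4.12}$$

This is trivial for $K=0$. Assume it up to $K-1$. Below, $[\cdot]_s$ refers to the iterations up to $K$.

*Step 1: the sampling error.* For $k\le K$, the matrix $\tilde Q^k$ involves only iterations before $K$. So (4.11) and (4.12) give $\mathfrak m(\mathcal P_{T_0^\perp}\tilde Q^k)\lesssim t$. Also $\mathfrak m(\mathcal P_{T_0}\tilde Q^k)\le\mu r\|\tilde Q^k\|$. By (4.4), (4.7) and Lemma 2.3(d), $\|\tilde Q^k\|\lesssim t+d^{-1/2}\mathfrak m(\tilde Q^k)$. Absorbing the last term, we obtain

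$$\mathfrak m(\tilde Q^k)\lesssim t,\qquad\|N^k\|\lesssim t/\sqrt d,\qquad\|Q^k\|\lesssim t\qquad(k\le K).\tag{4.13}$$

Put $O^k=\mathcal P_{T_0}\tilde Q^k-tUV^\top$. By (4.4), (4.7) and (4.13),

$$\sum_{k=1}^K\|O^k\|_F^2\lesssim t^3/p+Kp+Kt^2/d.\tag{4.14}$$

*Step 2: the row equations.* Split $N^k=\Delta O^k+\hat N^k$, where

$$\hat N^k=\Delta\big(tUV^\top+\mathcal P_{T_0^\perp}\tilde Q^k\big).$$

The part $\hat N^k$ need not tend to zero, so we include it in the state and estimate only its increments. Let $\alpha^k,\xi^k,\zeta^k,m^k$ be the $i$th rows of

$$A^k,\qquad\Pi_UX^k,\qquad\Pi_U(Q^k+\hat N^kVV^\top),\qquad\Pi_U\big(N^kB^k+(\Delta O^k)VV^\top R^k\big).$$

With $\tilde X^k=2X^{k-1}-X^{k-2}$, let $f_1^k,f_2^k$ be the $i$th rows of

$$\Pi_U\Delta(\mathcal P_{T^\perp}\tilde X^k)V,\qquad\Pi_U\Delta(\mathcal P_{T_1}\tilde X^k)V.$$

The first equation of (4.8) follows from (4.4) and $\Pi_UG^kR^k=tA^k$. The second follows from $\nabla\tilde Q^k=p(M-\tilde X^k)$. Lemma 4.2 gives $\mathsf x_i\lesssim\mathsf y_i$ for every row $i$.

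*Step 3: summation over rows.* We bound the four inputs, using the same letters for the matrices formed from all rows. Lemma 2.3(a),(c) and (4.13) give

$$|\zeta^0|_s\lesssim t/\sqrt d,\qquad[m]_s\lesssim\varepsilon t[B]_s+d^{-1/2}\Big(\sum_{k=1}^K\|O^k\|_F^2\Big)^{1/2}.$$

Since $\mathcal P_{T_1}X=(AR^\top V)V^\top+U(BL^\top U)^\top$, inequality (4.3) gives

$$[f_2]_s\lesssim\varepsilon([A]_s+[B]_s).$$

The input $f_1$ involves only iterations before $K$. So Lemma 2.3(b) and the induction hypothesis bound the $|\cdot|_s$ norm of the row sums $\sum_k\|f_1^k\|$ by $\Theta^C\varepsilon\sqrt{t/p}\,[B]_s$.

Let $\mathsf x'$ be the analogue of $\mathsf x$ for the transposed problem. Using (4.14), we obtain

$$|\mathsf x|_s+|\mathsf x'|_s\lesssim\varepsilon\sqrt t\,([A]_s+[B]_s)+\frac{t\theta}{\sqrt p},\qquad\theta^2=\frac1d+\frac{Kp}{nt^3}+\frac{Kp}{td^2}.$$

The first term can be absorbed, because $\sqrt t[A]_s\le|\mathsf x|_s$ and $\sqrt t[B]_s\le|\mathsf x'|_s$.

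By (4.10), the last term of $\theta^2$ is $\lesssim1/d$. The middle term is $\lesssim p/t^2\le\omega^{-2}$ if $t\ge\omega\sqrt p$, and is $\lesssim(1+t)/(nt^3)\lesssim1/n$ if $t\ge1/\log n$. Thus $\theta\lesssim\omega^{-1/2}$, and

$$|\mathsf x|_s+|\mathsf x'|_s\lesssim\omega^{-1/2}t/\sqrt p,\qquad[A]_s+[B]_s\lesssim\omega^{-1/2}\sqrt{t/p}.\tag{4.15}$$

*Step 4: closing the induction.* Put $\mathsf b=\max_{k\le K}(|a^k|_s+|b^k|_s)$. We have $a^k=\zeta^kV-\Pi_U\hat N^kV$ and $|\zeta^k|_s\le\sqrt p\,|\mathsf x|_s$. By (4.3), (4.11) and Lemma 2.3,

$$|\hat N^kV|_s\lesssim t/\sqrt d+\varepsilon\mathsf b+\varepsilon\sqrt{pt}\,[B]_s.$$

Together with the transposed bounds, this gives $\mathsf b\lesssim\omega^{-1/2}t$. Passing from $|\cdot|_s$ to $|\cdot|_\infty$ costs a factor $n^{1/s}$. Hence (4.2) and (4.15) prove (4.12) up to $K$.

Condition (3.3) follows. The matrix (4.5) has $\mathfrak m(Q_\perp)\le\eta t\le t/4$, so Lemma 4.1 gives $w(\pi(Z^k))\le1/2$.

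*Step 5: the rank.* The preceding bounds give $\|\Pi_UQ^k\|+\|N^k\|\lesssim\omega^{-1/2}t$. By (4.7) and (4.15),

$$\|\Pi_U\nabla X^k\|\lesssim\min\{\sqrt p,\ \omega^{-1/2}t/\sqrt p\}\lesssim\omega^{-1/4}t.$$

In the last step, use the first entry if $t\ge\omega\sqrt p$, and the geometric mean of the two entries if $t\ge1/\log n$. Now (4.4) gives $\sigma_{r+1}(G^k)\le\|\Pi_UG^k\|<t$. Each nonzero singular value of $X^k$ corresponds to a singular value of $G^k$ equal to $t$. Hence $\operatorname{rank}X^k\le r$. □

The global result now follows.

**Theorem 4.4.** *Assume (1.3), (1.4) and $np\ge\omega$, where*

$$\omega=\exp\Big(C_1\sqrt{\log n\,\log(\mu r\kappa\log n)}\Big).$$

*With probability at least $1-n^{-3}$, the following holds for every $\beta$ such that $\gamma\ge\min\{\omega\sqrt p,1/\log n\}$. From the standard start, the iterates of (1.2) satisfy $\operatorname{rank}X^k\le r$ and*

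$$\|X^k-M\|_F\le2^{-\lfloor k/K_0\rfloor}\big(1+\gamma\sqrt{2/p}\big)\|M\|_F\quad\text{for all }k,$$

*where*

$$K_0\le C\min\Big\{\frac{1+\gamma}p,\ \frac{\mu\gamma n}r\Big\}.$$

*Moreover, $Z^k$ converges to a regular fixed point.*

*Proof.* By Lemma 4.3, $\pi(Z^k)$ is a fixed point for $k\le\bar K$. On this range, $\rho(Z^k)$ is therefore nonincreasing and bounds $\|X^k-M\|_F$. Lemma 3.2 shows that it halves in each block of $K_0$ iterations. By (4.6),

$$\rho(Z^{\bar K})\le n^{-2}\rho(0)\le t\sqrt{\eta/(8d)}.$$

From this iteration on, Lemma 3.3 applies with $Z^*=\pi(Z^{\bar K})$ and gives the same rate and rank bound. The prefactor comes from (4.6) and $\sigma_r\sqrt r\le\|M\|_F$.

Finally, $\|Z^j-Z^k\|_F\le2\rho(Z^k)$ for $j\ge k$, so $Z^k$ converges to a point of $\mathcal F$. The limit is within $t/8$ of $\pi(Z^{\bar K})$, and hence has $w\le5/8$. □

## 5. Connections to existing work

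### 5.1. Connections to local rates for splitting methods

Setting $\mathcal K=0$ in Section 3.2 gives the factor $\sqrt{1-\lambda_{\min}(\mathcal B)}$. This is the Friedrichs cosine of Bauschke et al. [1] and Demanet and Zhang [11].

The closest work is that of Liang, Fadili and Peyré [17], who linearize the Douglas–Rachford iteration for partly smooth functions, with curvature terms included. Our Jacobian is of that form. What is added here is a two-sided estimate of its spectral gap under random sampling, and a proof that the resulting rate holds from the standard start.

Han, Sun and Zhang [15] and Ding, Lu and Yang [13] derive linear convergence from error bounds. The first case in the proof of Lemma 3.2 is an argument of this type. The second case uses the exchange of error between directions over many iterations.

Damping one part of a system through its coupling to another is a classical idea, known as indirect damping [19] and, in kinetic theory, as hypocoercivity [21]. The frequency argument of Lemma 3.1 and the auxiliary functional of Lemma 4.2 follow these ideas.

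### 5.2. Connections to matrix completion

The bound on $\mathcal C$ in Lemma 2.2(b) goes back to Candès and Recht [7]. Inequalities like Lemma 2.3(d) appear in Bhojanapalli and Jain [4]. Low rank of shrinkage iterates was observed numerically by Cai, Candès and Shen [5]. Rows of iterates are usually controlled by leave-one-out sequences, as in Ding and Chen [12]. We use interpolation in $\ell_s$ instead, which is the source of the factor $\omega$.

Global linear rates are known for other nuclear norm solvers, including restarted primal-dual iterations under sharpness [10] and reweighted least squares under a null space property [16]. Recent nonconvex methods need only logarithmically many iterations at nearly optimal sample sizes [6]. Our results determine the behavior of the ADM itself, and we do not claim that it outperforms these methods.

From $X^0=0$ and $\lambda^0=0$, the linearized method [22, (3.7)] with $\tau=1$ generates the same $X^k$ as (1.2) from the standard start. This is an instance of a known equivalence [18], so Theorem 4.4 covers that method too.

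## 6. The choice of $\beta$

For bounded $\mu$ and $\kappa$, Theorem 3.5 identifies the best local rate up to a factor $\sqrt{\log n}$. At regular fixed points, every penalty has gap $O(p+\sqrt{r/n})$, and

$$\beta=\frac1{\sigma_r}\sqrt{\frac n{r\log n}}$$

gives a gap at least of order $p+\sqrt{r/(n\log n)}$. The cost per digit therefore essentially stops growing once $p$ falls below $\sqrt{r/n}$.

For the standard start, we have the following consequence.

**Corollary 6.1.** *Under the assumptions and on the event of Theorem 4.4, let $N(\epsilon)$ be the first $k$ with $\|X^k-M\|_F\le\epsilon\|M\|_F$, where $0<\epsilon\le1/2$.*

(a) *For every $\beta>0$,*

$$N(\epsilon)\ge\max\Big\{\frac1{3\sqrt p},\ \frac\gamma{2\kappa p}\Big\}.$$

(b) *For $\gamma=\min\{\omega\sqrt p,1\}$,*

$$N(\epsilon)\le C\min\Big\{\frac1p,\ \frac{\mu\omega n\sqrt p}r\Big\}\log\frac n\epsilon\le C\Big(\frac{\mu\omega n}r\Big)^{2/3}\log\frac n\epsilon.$$

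(c) *If $\mu r\kappa$, $np$ and $\log(1/\epsilon)$ are all $n^{o(1)}$, then the minimum of $N(\epsilon)$ over $\beta$ is $n^{1/2+o(1)}$. If instead $\gamma$ is kept bounded below in this regime, then $N(\epsilon)\ge n^{1-o(1)}$.*

*Proof.* For every $\beta$, nonexpansiveness gives $\|X^k\|_F\le k\sqrt{5p/4}\,\|M\|_F$. Also, $Z^k=k\mathcal PM$ and $X^k=0$ as long as $k\|\mathcal PM\|\le t$, and Lemma 2.3(d) gives $\|\mathcal PM\|\le2p\sigma_1$. This proves (a). Part (b) follows from Theorem 4.4 and $\min\{x,y\}\le x^{1/3}y^{2/3}$. In (c), we have $\omega=n^{o(1)}$, so (a) and (b) apply. □

The test matrices of [22] have nonzero singular values close to $n$, so $\beta=2.5/n$ corresponds to $\gamma\approx0.4$. For this choice and fixed $p$, Theorem 4.4 gives a rate independent of the dimension. For small $p$, the same choice is subject to the lower bound of order $1/(\kappa p)$.

The published counts also move in the direction predicted by the second term of (1.5). At $20\%$ sampling, Table 1 of [22] reports $73.0$ and $74.3$ iterations for $r/n=0.02$, then $77.5$ for $r/n=0.015$, and $81.9$ for $r/n=0.01$. This comparison is only qualitative, since our constants are not optimized for those sizes.

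## 7. Conclusions

Under (1.3) and (1.4), we have determined the local rate of the ADM for matrix completion at regular fixed points for every penalty, up to a logarithm and factors depending on $\mu$ and $\kappa$. Under (4.1), the method converges at least this fast from the standard start, with iterates of rank at most $r$. Much of its slowness at small sampling ratios is thus due to the customary penalty.

Several questions remain. The global theorem needs more samples than the local one, and its range of penalties comes within a factor $n^{o(1)}$ of the locally best penalty only when $np=n^{o(1)}$. Outside that regime, the lower bound matching the second term of (1.5) concerns starts near a fixed point rather than the standard start. Noisy data are not treated.
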